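# On Pre-Seeded Subgraph-to-Subgraph Matching: The psSGM Algorithm and the Exchange Rate Between Seeds and Pre-Seeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two graphs on at most $n$ vertices share a core of $K$ aligned pairs of vertices. Seeds reveal some of these pairs. Pre-seeds reveal the vertices of some pairs, but not which goes with which. We compare the two for arbitrary graphs, when the pairs are sampled uniformly from the core. If any algorithm recovers the core and its alignment with high probability from $s=K^{o(1)}$ seeds, then $\lceil\beta s\rceil+1$ pre-seeds suffice for every fixed $\beta>1$, given unrestricted time. A constant factor suffices for $s\le K^{1-\Omega(1)}$. For fixed $\epsilon$, our psSGM algorithm comes within $\epsilon K^2$ of the core's number of disagreements in polynomial time, when the number of pre-seeds is between $C_\epsilon\log n$ and $e^{O(\sqrt{\log n})}$. Under the randomized gap exponential time hypothesis, both ends of this window are tight for small $\epsilon$, so more pre-seeds can make the problem harder. If the core has no disagreements, the window extends to $K/2$.

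**MSC2020 subject classifications:** 05C60, 68Q17, 68W25, 90C35

## 1 Background and overview

Graph matching asks for the alignment of two networks under which their edges agree best. In practice it leans on *seeds*, which are pairs of vertices known to correspond. Seeds drive the SGM algorithm of Fishkind et al. (2019), and the number needed has been studied in many random graph models; see Yartseva and Grossglauser (2013), Lyzinski et al. (2014), and Mossel and Xu (2020). Weaker side information has also been considered, including partly wrong seeds (Yu et al., 2021), soft seeds (Fang et al., 2018), and lists of possible partners (Shariatnasab et al., 2021). The guarantees in this literature assume a random graph model.

Meng et al. (2023) treat two graphs that share only an unknown core of $K$ vertices. They give the ssSGM algorithm for finding and aligning the core from seeds, and a sufficient condition for the true core to be the optimum. For related random models, Huang et al. (2024) give information-theoretic rates and Bogdanov et al. (2024) give evidence of computational hardness.

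A hidden core allows a new kind of side information. One may know that certain vertices belong to the core without knowing their partners. Meng et al. call these *pre-seeds*, and ask how to use them and how they compare with seeds. We answer this for pre-seeds that form one random sample of the core, seen in both graphs.

There are three difficulties. First, $r$ pre-seeds have $r!$ alignments, which is superpolynomial already at $r=\log n$. Second, in a sparse graph they may span no edges by which to judge an alignment. Third, surplus pre-seeds cannot simply be discarded, since one would have to discard the same individuals from both graphs.

The closest algorithmic work is that of Arora, Frieze and Kaplan (2002). They match arbitrary graphs to additive error $\epsilon n^2$ in time $n^{O(\epsilon^{-2}\log n)}$, by guessing seeds and solving a linear program. Dahan et al. (2026) replace the logarithm in the exponent by a VC dimension. The closest information-theoretic work is on unlabeled sensing. There, Unnikrishnan et al. (2018) show that $2d$ generic linear measurements in unknown order determine any vector in $\mathbb R^d$. Our comparison has that flavor, but needs no linear structure.

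**The contributions are three-fold.**

**First**, Section 3 gives the psSGM algorithm. For arbitrary graphs and fixed $\epsilon$, it achieves additive error $\epsilon K^2$ from $r\ge 96\epsilon^{-2}\log n$ pre-seeds, in time $r^{O(\epsilon^{-2}\log r)}n^{O(1)}$. If the core has no disagreements, a variant takes polynomial time for all such $r\le K/2$.

**Second**, Section 4 shows that, under the randomized gap exponential time hypothesis, the sample size $\Omega(\log n)$ and the time $r^{\Omega(\log r)}$ are both necessary for small $\epsilon$. Thus $(\log n)^2$ pre-seeds give a polynomial-time approximation scheme, while $\sqrt n$ pre-seeds do not.

**Third**, Section 5 proves the main result, which concerns exact recovery with no limit on time. Suppose that any algorithm recovers the core with high probability from $s\le K^{\sigma+o(1)}$ seeds, where $\sigma<1$. Then it can be converted to work from $\lceil\beta s\rceil+1$ pre-seeds, for any fixed
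$$\beta>\frac{1+\sqrt\sigma}{1-\sqrt\sigma}.$$
Nothing is assumed about density, noise, or how the graphs arose. At $\sigma=0$, a pre-seed is asymptotically worth a whole seed. For $\sigma>0$, no general conversion has rate below $1/(1-\sigma)$, so our rate is within a factor of four of the best possible.

Section 6 discusses what remains open.

## 2 Subgraph-subgraph matching, seeds, and pre-seeds

Let $G$ and $H$ be simple graphs on vertex sets $V$ and $W$, with $|V|=m\le n=|W|$. Their adjacency matrices $A$ and $B$ have entries $1$ for edges, $-1$ for non-edges, and $0$ on the diagonal. Logarithms are natural.

A *$K$-matching* is a bijection $\psi$ from a $K$-subset of $V$ to a $K$-subset of $W$. We also view it as a set of pairs and as a binary $m\times n$ matrix. Let $\operatorname{dis}(\psi)$ count the unordered pairs of vertices in its domain whose adjacency or non-adjacency it fails to preserve.

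Let $\mathcal D$ be the set of nonnegative $m\times n$ matrices with row and column sums at most $1$ and total sum $K$. It is the convex hull of the $K$-matchings (Mendelsohn and Dulmage, 1958; see Lemma 1 of Meng et al., 2023).

A *plan* is a nonnegative matrix whose entries sum to $1$. The plan of $\psi$ is $\bar\psi=\psi/K$. Define
$$f(X,Y)=\operatorname{trace}AXBY^T=\sum_{i,j}(AXB)_{ij}Y_{ij},\qquad f(X)=f(X,X).$$
This bilinear form is symmetric, and $|f(X,Y)|\le\|X\|_1\|Y\|_1$ for the entrywise norm. Moreover,
$$K^2f(\bar\psi)=K(K-1)-4\operatorname{dis}(\psi).\tag{1}$$

### 2.1 The pre-seeded subgraph-subgraph matching problem

An *instance* consists of $G$, $H$, $K$, and a hidden $K$-matching $\phi$, the *target*, with domain $\Omega$. The target need not be optimal. An algorithm receives $G,H,K$ and one of the following.

- **$s$ seeds:** the restriction $\phi|_T$, where $T$ is a uniformly random $s$-subset of $\Omega$.
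- **$r$ pre-seeds:** the unordered sets $R$ and $R'=\phi(R)$, where $R$ is a uniformly random $r$-subset of $\Omega$.

For example, a random panel of common users might be flagged on two platforms, with no link between their accounts. Seeds become pre-seeds when the alignment is forgotten, so pre-seeds are never more useful than equally many seeds.

An algorithm is *$\epsilon$-accurate* if, on every instance with $n$ large enough, it returns with probability at least $2/3$ a $K$-matching $\psi$ satisfying
$$\operatorname{dis}(\psi)\le\operatorname{dis}(\phi)+\epsilon K^2.\tag{2}$$
This criterion is informative for dense cores. The results of Section 5 are informative at any density.

## 3 The psSGM algorithm

Throughout this section $\epsilon\in(0,1)$ is fixed, $\eta=\epsilon/4$, and $n$ is large.

### 3.1 Key technical lemmas

For a plan $X$, the entry $(AXB)_{ij}$ is the mean of $A_{ii'}B_{j'j}\in[-1,1]$ when $(i',j')$ is drawn from $X$. The inequality of Hoeffding (1963) therefore gives the following.

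**Lemma 1.** *Let $X$ be the uniform plan on a set of pairs. Let $Y$ be the empirical plan of $k$ pairs drawn uniformly from that set, with or without replacement. For each $(i,j)$,*
$$\mathbb P\big(|(A(X-Y)B)_{ij}|>\eta\big)\le2e^{-k\eta^2/2}.$$

The next lemma adapts the rounding method of Arora et al. (2002) to $K$-matchings. It is proved in Appendix D.

**Lemma 2.** *For $K$ large enough in terms of $\eta$, a randomized polynomial-time procedure turns any $X\in\mathcal D/K$ into a $K$-matching $\psi$ such that $f(\bar\psi)\ge f(X)-2\eta$ with probability at least $1-1/n$.*

Given a list of *anchor* vertices in a graph, its *cells* are the classes of vertices having the same neighbors among the anchors. Given also a set $R$, the *label* of a vertex records how many neighbors in $R$ it has in each cell. The following is proved in Appendix C.

**Lemma 3.** *There is $t_0=t_0(\eta)$ such that every graph $F$ on $K$ vertices has a list of at most $t_0$ anchors with this property. If $R$ is a uniformly random $r$-subset, with $r\le K/2$, then with probability $1-O_\eta(r^{-1/2})$ any two vertices of $R$ with equal labels have neighborhoods in $F$ that differ in fewer than $\eta K$ vertices.*

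### 3.2 Solving the problem with two levels of sampling

Arora et al. guess enough pairs to estimate all entries of the gradient $A\bar\phi B$. We guess only enough to estimate its $r^2$ entries on $R\times R'$. The alignment of the pre-seeds then becomes a variable of the linear program, and that variable estimates all the other entries.

**Algorithm 1: psSGM.**

*Input:* $A,B,K,R,R'$. Set $t=\lceil2\eta^{-2}\log(4r^2)\rceil$.

1. For each sequence of $t$ pairs from $R\times R'$, let $Z$ be its empirical plan, and carry out steps 2 and 3.
2. Maximize $f(Z,Y)$ over plans $Y$ supported on $R\times R'$ and matrices $X\in\mathcal D/K$, subject to
$$|(A(Y-Z)B)_{ij}|\le\eta\quad\text{for all }(i,j)\in R\times R',\tag{3}$$
$$|(A(X-Y)B)_{ij}|\le\eta\quad\text{for all }(i,j)\in V\times W.\tag{4}$$
3. If this linear program is feasible, round $X$ by Lemma 2.

*Output:* the rounded matching with the fewest disagreements, or any $K$-matching if there is none.

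**Theorem 1.** *On every instance, given $r\ge96\epsilon^{-2}\log n$ pre-seeds, psSGM satisfies (2) with probability at least $1-3/n$. Its running time is $r^{O(\epsilon^{-2}\log r)}n^{O(1)}$, which is polynomial when $r\le e^{O(\sqrt{\log n})}$.*

**Proof of Theorem 1:** There are $r^{2t}$ linear programs of polynomial size, which gives the running time.

For a feasible $(X,Y)$, consider the numbers
$$f(X,X),\qquad f(Y,X)=f(X,Y),\qquad f(Y,Y),\qquad f(Z,Y).$$
Consecutive ones differ by at most $\eta$, by (4), (4), and (3) respectively. Hence
$$|f(X)-f(Z,Y)|\le3\eta.\tag{5}$$

Let $Y^*$ be the uniform plan on the pairs of $\phi|_R$. By Lemma 1, $(\bar\phi,Y^*)$ satisfies (4) except with probability $2n^2e^{-r\eta^2/2}\le2/n$. By Lemma 1 again, $t$ independent draws from $Y^*$ give a $Z$ for which $Y^*$ satisfies (3) with probability at least $1/2$. So the algorithm tries such a $Z$.

For that $Z$, apply (5) both to the optimal $(X,Y)$ and to $(\bar\phi,Y^*)$. This gives $f(X)\ge f(\bar\phi)-6\eta$. Rounding loses at most $2\eta$ more, except with probability $1/n$. Now (1) gives (2). $\square$

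The same idea makes the matchability theorem of Meng et al. algorithmic. In their correlated Bernoulli model, edge probabilities lie in $[q,1-q]$. Corresponding core edges have equal probabilities and correlation $\varrho_{ij}$, and everything else is independent. Their Theorem 1 shows that $\phi$ is the unique optimum with high probability if $\varrho_{ij}\ge(1-2q)^2+\gamma$ for all core pairs and $\gamma^2K/\log n\to\infty$.

**Corollary 1.** *Under those assumptions, with $\gamma>0$ fixed, $\lceil600\gamma^{-2}\log n\rceil$ pre-seeds suffice to recover $\phi$ exactly in polynomial time, with probability $1-o(1)$.*

**Proof of Corollary 1:** As computed in their Appendix A, a product of corresponding core entries of $A$ and $B$ has mean at least $(1-2q)^2+\gamma$. A product of independent entries has mean at most $(1-2q)^2$. Each entry of $A\bar\phi B$ is an average of independent products. So, with high probability, its entries on $\phi$ exceed all its other entries by $\gamma/2$.

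Take $\eta=\gamma/10$. For the good $Z$ above, $AZB$ is within $2\eta$ of $A\bar\phi B$ on $R\times R'$, so its $r$ largest entries there identify $Y^*$. The $K$ largest entries of $AY^*B$ then identify $\phi$. Perform these two steps for every $Z$, and return the best valid $K$-matching. $\square$

### 3.3 Cores without disagreements

When $G$ and $H$ are induced subgraphs of one network, as in the Wikipedia experiments of Meng et al., we have $\operatorname{dis}(\phi)=0$. Large samples can then be used too.

**Theorem 2.** *There is an algorithm, polynomial-time for fixed $\epsilon$, that satisfies (2) with probability $1-o(1)$ on every instance with $\operatorname{dis}(\phi)=0$, given $r$ pre-seeds with $96\epsilon^{-2}\log n\le r\le K/2$.*

**Proof of Theorem 2:** Try every list of at most $t_0$ pairs from $V\times W$ as anchors in the two graphs, and compute the labels of $R$ and $R'$. Seek $X\in\mathcal D/K$ and a plan $Y$ that satisfy (4), where $Y$ is supported on equally labeled pairs and has uniform marginals on $R$ and $R'$. Round one solution of each feasible program, and return the best result.

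Identify the two copies of the core through $\phi$, call this graph $F$, and consider the anchors from Lemma 3. With high probability $(\bar\phi,Y^*)$ is feasible. By Lemma 3 and Hoeffding's inequality, with high probability equally labeled vertices of $R$ have neighborhoods differing in at most $2\eta r$ vertices of $R$.

Draw $(i,j)$ and $(i',j')$ independently from any feasible $Y$. Since $i'$ is uniform on $R$, the adjacencies of $ii'$ and $ji'$ differ with probability at most $2\eta$. Since $j$ is uniform on $R$, the same holds for $ji'$ and $jj'$. A diagonal entry occurs with probability at most $2/r$. Hence $f(Y)\ge1-8\eta-2/r$.

By (4), $f(X)\ge f(Y)-2\eta$. After rounding, $f(\bar\psi)\ge1-13\eta$, and (1) gives (2). $\square$

## 4 Intractability

The randomized *gap exponential time hypothesis*, or Gap-ETH, is due to Dinur (2016) and Manurangsi and Raghavendra (2017). It concerns 3-CNF formulas with $M$ clauses. It states that, for some $\delta>0$, no randomized $O(2^{\delta M})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least $\delta M$ clauses.

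The linear-size approximation-preserving reductions to bounded-degree maximum cut (Papadimitriou and Yannakakis, 1991; Alimonti and Kann, 2000) give the only consequence we use:

> **(H)** For some constants $\Delta$ and $\delta>0$, no randomized $O(2^{\delta M})$-time algorithm estimates, within $\delta M$, the maximum cut of $M$-vertex graphs of maximum degree at most $\Delta$.

**Theorem 3.** *Assume randomized Gap-ETH. There are $\epsilon_0,c_0>0$ such that the following hold, even for $m=n$ and $K=(1-o(1))n$.*

*(a) No algorithm given at most $c_0\log n$ seeds or pre-seeds is $\epsilon_0$-accurate in time $n^{c_0\log n}$.*

*(b) Let $r=r(n)\le n/2$ be polynomial-time computable, with $r(n+1)\le2r(n)$ and $\log r=\omega(\sqrt{\log n})$. No algorithm given $r$ pre-seeds is $\epsilon_0$-accurate in time $r^{c_0\log r}$. In particular, none runs in polynomial time.*

The main point is (b). Its difficulty is that a reduction must supply pre-seeds for a solution that it does not know.

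The starting instance combines birthday repetition (Aaronson et al., 2014) with sign-flipping gadgets (Cai et al., 1992; O'Donnell et al., 2014). It is built in Appendix B. Call an $N\times N$ plan *balanced* if all its row and column sums are $1/N$.

**Lemma 4.** *Let $\Gamma$ have $M$ vertices, edge set $E$, maximum degree at most $\Delta$, and maximum cut $\operatorname{mc}(\Gamma)$. In randomized time $N^{O(1)}$, where $N=2^{\Theta(\sqrt M)}$, one can construct symmetric matrices $\mathsf A,\mathsf B\in[-1,1]^{N\times N}$ with the following property. With probability $1-o(1)$, the maximum of $\operatorname{trace}\mathsf AX\mathsf BX^T$ over balanced plans is*
$$f^*=\frac14+\frac{2\theta^2}{k^2}\big(2\operatorname{mc}(\Gamma)-|E|\big),$$
*and is attained at the plan of a permutation $\pi$. Here $\theta=1/300$, and $k=O(\sqrt M)$ is known.*

**Proof of Theorem 3:** Call the $N$ indices *types*. For $n\ge N$, give each graph $b=\lfloor n/N\rfloor$ *regular* vertices of each type, and give the leftover vertices arbitrary types. Draw the entries of $A$ and $B$ above the diagonal as independent signs, with means given by $\mathsf A$ and $\mathsf B$.

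Suppose that $K=(1-o(1))n$ and that there are $o(n)$ leftover vertices. Apply Hoeffding's inequality and a union bound over at most $n^{2K}$ matchings. With high probability, every $K$-matching $\psi$ satisfies
$$f(\bar\psi)=\operatorname{trace}\mathsf AX_\psi\mathsf BX_\psi^T+o(1),$$
where $X_\psi$ is the plan that $\psi$ induces on types.

Changing $o(n)$ pairs turns $\psi$ into a bijection of the regular vertices, whose type plan is balanced. Hence $f(\bar\psi)\le f^*+o(1)$ for every $\psi$. Any target that follows $\pi$ on all but $o(n)$ pairs has value $f^*-o(1)$. By (1), an output satisfying (2) with $\epsilon=\epsilon_0$ for such a target determines $f^*$ within $4\epsilon_0+o(1)$. For small $\epsilon_0$, it therefore determines $\operatorname{mc}(\Gamma)$ within $\delta M$.

*Part (a).* Take $n=K=N$ and the target $\pi$. Run the algorithm on all $n^{O(c_0\log n)}$ possible values of the side information, and keep the best output. This takes time $2^{O(c_0M)}$ and succeeds with probability $2/3-o(1)$, which repetition amplifies. For small $c_0$, this contradicts (H).

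*Part (b).* Take the least $n$ with $r(n)\ge N^8$. Then $r\le2N^8$ and $\log n=o(M)$. Put $u=\lfloor b/N\rfloor$ and $K=N(b-u)+u$, so that $K=(1-o(1))n$.

For any permutation $\rho$ of the types, define a random target $\phi_\rho$ as follows. First order the regular vertices of each type uniformly at random, independently in each graph.

- *Main pairs.* For each type $x$ and each $i\le b-u$, match the $i$th vertex of type $x$ in $G$ to the $i$th vertex of type $\rho(x)$ in $H$.
- *Masking pairs.* Draw a probability vector uniformly from the simplex on the types, and draw $u$ independent types from it. Match the $u$ unused regular vertices of one fixed type in $G$, in order, to the next unused vertices of the drawn types in $H$.

The target $\phi_\pi$ has value $f^*-o(1)$. We claim that its pre-seeds are within total variation distance $o(1)$ of those of $\phi_{\mathrm{id}}$, which the reduction can generate.

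In both cases the pre-seeds are independent of the edges. Given their type counts, $R$ and $R'$ are independent and uniform among sets of regular vertices with those counts. So it suffices to compare type counts.

Condition on which of the $K$ positions in the list of pairs are sampled. Let $h_x$ count the sampled main pairs whose type in $G$ is $x$, and let $r_2$ count the sampled masking pairs. The counts in $G$ are the same in both cases. The counts in $H$ are $h\circ\pi^{-1}+Q$ and $h+Q$ respectively, where $Q$ comes from the masking pairs.

The vector $Q$ is multinomial with a uniformly random parameter. It is therefore uniform on the nonnegative integer vectors with sum $r_2$. In particular, for every $x$ and $y$,
$$\mathbb P(Q_x=y)\le\mathbb P(Q_x=0)=\frac{N-1}{r_2+N-1}\le\frac N{r_2}.$$
The entries of $d=h\circ\pi^{-1}-h$ sum to zero. So the conditional total variation distance is
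$$\mathbb P(Q+d\text{ has a negative entry})\le N\|d\|_1/r_2.$$

The $h_x$ are hypergeometric with a common mean and variance at most $r/N$, so $\mathbb E\|d\|_1\le2\sqrt{rN}$. Also $\mathbb Er_2\ge r/(2N^2)$, so $r_2\ge r/(4N^2)$ with probability $1-o(1)$. The distance is thus at most $8N^{7/2}r^{-1/2}+o(1)=o(1)$, as claimed.

Now run the algorithm on pre-seeds generated from $\phi_{\mathrm{id}}$. Whether its output has value at least $f^*-4\epsilon_0-o(1)$ depends only on its input and its random bits. This event therefore has probability at least $2/3-o(1)$. The total time is $n^{O(1)}+r^{c_0\log r}=2^{O(c_0M)}$, again contradicting (H). $\square$

## 5 Consistency

We now set running time aside and ask how many pre-seeds determine the target exactly.

### 5.1 The exchange rate and the main consistency result

**Assumptions for Section 5:** We consider a sequence of instances with $K\to\infty$.

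- The numbers $\sigma\in[0,1)$ and $\beta>(1+\sqrt\sigma)/(1-\sqrt\sigma)$ are fixed.
- The positive integers $s$ and $r$ satisfy $\beta s+1\le r\le K^{\sigma+o(1)}$.

**Theorem 4.** *Under these assumptions, every seeded algorithm $\mathcal A$ has a pre-seeded counterpart $\mathcal A^*$, making at most $r^{2s}$ calls to $\mathcal A$, with the following property. On any instance where $\mathcal A$ returns $\phi$ from $s$ seeds with probability at least $1-\delta$, the algorithm $\mathcal A^*$ returns $\phi$ from $r$ pre-seeds with probability at least*
$$1-O(\delta)-K^{-\Omega(1)}.$$
*The implied constants depend only on $\sigma$ and $\beta$.*

The algorithm $\mathcal A$ may be ssSGM, a percolation method, or exact optimization. The bound is linear in $\delta$, so it can also be averaged over any random graph model.

The assumption on $\beta$ lets us fix $\kappa$ with
$$\frac{4\sigma}{1-\sigma}<\kappa<\frac{(\beta-1)^2}{\beta}.$$
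Define
$$c=(1-1/\beta)^2-\kappa/\beta>0,\qquad y=r^2(er/K)^{\kappa/2}\le K^{-\Omega(1)}.$$

**Algorithm 2: the counterpart $\mathcal A^*$.**

1. Draw and fix the random bits of $\mathcal A$. Run it on every matching of $s$ pairs between $R$ and $R'$.
2. *Accept* an output $\psi$ if it maps $R$ onto $R'$, and if $\mathcal A(\psi|_T)=\psi$ for at least a fraction $1-c/4$ of the $s$-subsets $T$ of $R$.
3. Return any accepted matching.

A wrong matching can be accepted only if it is computed from part of the sample and yet permutes the whole sample. The key lemma shows that this is unlikely. It combines sample compression (Littlestone and Warmuth, 1986) with the cycle counting behind the motion lemma of Russell and Sundaram (1998).

Suppose that every injection $\tau$ from an $s$-subset of $\Omega$ into $\Omega$ has been assigned a partial function $h_\tau$ from $\Omega$ to $\Omega$. Call a pair $T\subset R$ *deceptive* if there is an injection $\tau:T\to R$, moving $a\ge1$ points, such that

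- $h_\tau$ restricts to a permutation of $R$, and
- $h_\tau$ moves more than $\kappa a$ points of $R\setminus(T\cup\tau(T))$.

**Lemma 5.** *Under the assumptions of this section, the following hold for large $K$.*

*(a) For any fixed assignment $\tau\mapsto h_\tau$, a uniformly random $r$-subset $R$ and a uniformly random $s$-subset $T$ of $R$ are deceptive with probability at most $4y$.*

*(b) Let $g$ be a non-identity permutation of an $r$-set. For at least a fraction $c$ of its $s$-subsets $T$, the number of points outside $T\cup g(T)$ moved by $g$ exceeds $\kappa$ times the number of points of $T$ moved by $g$.*

Lemma 5 is proved in Appendix A.

**Proof of Theorem 4:** A random $s$-subset of $R$ is a uniformly random $s$-subset of $\Omega$. By Markov's inequality, $\phi$ fails to be accepted with probability at most $4\delta/c$.

Define $h_\tau=\phi^{-1}\circ\mathcal A(\phi\circ\tau)$ at the points of $\Omega$ where this makes sense. Given the random bits of $\mathcal A$, this assignment does not depend on $R$.

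Suppose that $\phi$ and some $\psi\ne\phi$ are both accepted. Let $g$ be the permutation $\phi^{-1}\circ\psi$ of $R$. For at least a fraction $1-c/2$ of the sets $T$, we have both $\mathcal A(\phi|_T)=\phi$ and $\mathcal A(\psi|_T)=\psi$.

For each such $T$, the two inputs differ because the outputs do. Thus $\tau=g|_T$ moves at least one point, and $h_\tau$ restricts to $g$ on $R$. By Lemma 5(b), at least a fraction $c/2$ of all the sets $T$ form deceptive pairs with $R$. By Lemma 5(a) and Markov's inequality, this has probability at most $8y/c$.

The total failure probability is at most $(4\delta+8y)/c$. $\square$

### 5.2 A faster conversion, and a lower bound on the rate

Say that $T$ *resolves* a graph if the rows of its adjacency matrix, restricted to the columns $T$, are all distinct. This is what is needed to tell the core vertices apart by their adjacencies to the seeds.

**Corollary 2.** *Under the assumptions of this section, let $F$ be any graph on $K$ vertices that is resolved by a random $s$-subset with probability $1-o(1)$. Then, with probability $1-o(1)$, a random $r$-subset induces a graph with no nontrivial automorphism.*

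**Proof of Corollary 2:** Let $A$ be the adjacency matrix of $F$. Let $h_\tau(v)$ be the unique $w$, if there is one, with $A_{wt}=A_{v,\tau(t)}$ for all $t\in T$.

With probability $1-o(1)$, at least a fraction $1-c/2$ of the $s$-subsets of $R$ resolve $F$. If $T$ is one of them and $g$ is an automorphism of $F[R]$, then $h_{g|_T}=g^{-1}$ on $R$. If $g$ fixes $T$ pointwise, it follows that $g$ is the identity. So, by Lemma 5(b), a nontrivial automorphism makes a fraction $c/2$ of the sets $T$ deceptive. This has probability at most $8y/c$. $\square$

Suppose that $\operatorname{dis}(\phi)=0$ and that the core satisfies this hypothesis. Then, with high probability, $\phi|_R$ is the only isomorphism from $G[R]$ to $H[R']$. The algorithm of Babai (2016) finds it in time $\exp((\log r)^{O(1)})$, turning every pre-seed into a seed.

For $\sigma>0$, the rate in Theorem 4 cannot be lowered to $1$.

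**Proposition 1.** *Fix $0<\sigma<1$ and $0<\beta'<1/(1-\sigma)$, and let $s=\lceil K^\sigma\rceil$. There is a family of targets, each recovered from $s$ seeds with probability $1-o(1)$ by one algorithm. Yet every algorithm with $r\le\beta's+1$ pre-seeds recovers a uniformly random member with probability $o(1)$.*

**Proof of Proposition 1:** Take two empty graphs with $m=n=K$, and choose $\lambda$ with $\beta'(1-\sigma)<\lambda<1$. List $L=\lceil K^{\lambda s}\rceil$ independent uniform permutations. Let the seeded algorithm return the first one consistent with its seeds.

For each member, the expected error probability is at most $L/(K-s)^s=o(1)$. Hence some list has distinct members, of which $(1-o(1))L$ are recovered with probability $1-o(1)$. These form the family.

The set $R$ is independent of the target, and $R'$ takes at most $\binom Kr\le K^{(\beta'(1-\sigma)+o(1))s}=o(L)$ values. So, given $R$ and its random bits, a pre-seeded algorithm is correct on only $o(L)$ members. $\square$

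## 6 Discussion, future work

As information, a small random sample of pre-seeds is as good as a sample of seeds. For efficient approximation, logarithmically many of either kind suffice. The two differ when the sample is large, because slight uncertainty about the core can then mask what the pre-seeds would reveal about the alignment.

For $0<\sigma<1$, the best general exchange rate lies between $1/(1-\sigma)$ and $(1+\sqrt\sigma)^2/(1-\sigma)$, and we do not know its value. Theorem 4 concerns exact recovery, and a version for partial recovery would be useful. All our results assume that the same uniformly chosen individuals are flagged in both graphs. Biased or partly overlapping samples remain to be studied.

Finally, the enumeration in psSGM is too large for practical use, and we report no experiments. A natural heuristic would alternate Frank-Wolfe steps on its two variables $X$ and $Y$.

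## Appendix A: The proof of Lemma 5

*Part (a).* Generate a uniformly random sequence $x_1,\dots,x_r$ of distinct points. Let $R$ be the set of all of them and $T$ the set of the first $s$. An injection $\tau:T\to R$ is described by an injection of indices, and at most $r^{2a}$ such injections move exactly $a$ indices.

Fix one of them, and condition on the values at the indices in its domain and range. This determines $\tau$, the set $U=T\cup\tau(T)$, and the function $h=h_\tau$. The set $R\setminus U$ is still a uniformly random subset of $\Omega\setminus U$ of size $r-|U|$.

Let $C$ be the set of points outside $U$ that lie on cycles of $h$ of length at least two. If $h$ permutes $R$, then $R$ is a union of cycles, and its moved points outside $U$ are exactly $R\cap C$. In that case $R\cap C$ contains every point of $C$ on a cycle that meets $U$, and it contains all or none of each other cycle. Call a subset of $C$ with these two properties *closed*, and let $N_j$ count the closed sets of size $j$.

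At most $|C|/2$ of these cycles miss $U$, and each has length at least two. So for $0<z\le1$,
$$\sum_jN_jz^j\le(1+z^2)^{|C|/2}.$$
For $1\le j\le|C|$, the choice $z^2=j/|C|$ gives $N_j\le(e|C|/j)^{j/2}$.

The probability that $R\cap C$ equals a given $j$-set is at most $(r/K)^j$. By symmetry, it is also at most $\binom{|C|}j^{-1}\le(j/|C|)^j$. Using the geometric mean of these two bounds,
$$\mathbb P(R\cap C\text{ is closed and has size }j)\le\Big(\frac{e|C|}j\Big)^{j/2}\Big(\frac rK\cdot\frac j{|C|}\Big)^{j/2}=\Big(\frac{er}K\Big)^{j/2}.$$

For large $K$, we have $er/K\le1/4$ and $y\le1/2$. Summing over $j>\kappa a$, and then over the index injections, bounds the probability of a deceptive pair by
$$\sum_{a\ge1}r^{2a}\cdot2(er/K)^{\kappa a/2}=2\sum_{a\ge1}y^a\le4y.$$

*Part (b).* Suppose that $g$ moves $j>0$ points. Let $a$ of them lie in $T$, and let $j'$ of them lie outside $T\cup g(T)$.

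For a random $T$, we have $\mathbb Ea=js/r\le j/\beta$. A moved point $x$ lies outside $T\cup g(T)$ exactly when the two distinct points $x$ and $g^{-1}(x)$ both avoid $T$. Hence
$$\mathbb Ej'=j\Big(1-\frac sr\Big)\Big(1-\frac s{r-1}\Big)\ge j(1-1/\beta)^2.$$
Thus $j'-\kappa a$ has mean at least $cj$ and never exceeds $j$. It is therefore positive with probability at least $c$. $\square$

## Appendix B: The proof of Lemma 4

**Coloring $\Gamma$.** Let $\ell=\lceil\sqrt M\rceil$ and $k=(\Delta^2+1)(\ell+1)$. Color the vertices of $\Gamma$ one at a time. At each vertex, avoid

- the at most $\ell$ colors already used $\ell$ times,
- the at most $\Delta^2$ colors used within distance two, and
- the at most $\Delta^2\ell$ colors already joined by an edge to the color of a neighbor.

At most $k-1$ colors are forbidden, so $k$ colors suffice. Every color class is independent, and any two classes are joined by at most one edge. Add isolated vertices until each class has size $\ell$.

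**A rigid sign matrix.** Let $S$ be a symmetric $k\times k$ matrix with independent uniform signs on and above the diagonal. We claim that, with probability $1-o(1)$,
$$\sum_{a,b}S_{ab}S_{\pi_1(a),\pi_2(b)}\le k^2-jk/32\tag{6}$$
for all permutations $\pi_1,\pi_2$. Here $j$ is the number of points moved by $\pi_1$ plus the number moved by $\pi_2$. The use of two permutations follows Lemma 3 of Meng et al.

Suppose $j>0$. At least $jk/2$ terms have $(\pi_1(a),\pi_2(b))\ne(a,b)$, and at most $j$ of these have $(\pi_1(a),\pi_2(b))=(b,a)$. The rest are products of two distinct independent signs. Each sign occurs in at most four terms. So, for $k\ge16$, we can greedily select at least $(jk/2-j)/7\ge jk/16$ such terms with no sign in common.

By Hoeffding's inequality, at least $jk/64$ of them equal $-1$, except with probability $e^{-jk/128}$. There are at most $(2k^2)^j$ pairs of permutations for each $j$, so a union bound proves (6).

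**The matrices.** A type is a pair $(a,g)$, where $a$ is a color and $g$ assigns a sign to each vertex of that color. Thus $N=k2^\ell$. For types $x=(a,g)$ and $x'=(a',g')$, let $J_{xx'}=g_ig'_j$ if an edge $ij$ joins class $a$ to class $a'$, and let $J_{xx'}=0$ otherwise. Set
$$\mathsf A_{xx'}=\tfrac12S_{aa'}+\theta J_{xx'},\qquad\mathsf B_{xx'}=\tfrac12S_{aa'}-\theta J_{xx'}.$$

**Some optimum preserves colors.** Suppose that a balanced plan $X$ puts mass $w$ on pairs of types with different colors. It induces a doubly stochastic matrix on the colors, with trace $k(1-w)$. Average (6) over two independent permutations from a Birkhoff decomposition of that matrix. The mean of $j$ is $2wk$, so the part of the objective not involving $\theta$ is at most $1/4-w/64$.

Remove the mass on differently colored pairs. Within each color, the total row deficit equals the total column deficit. We can therefore refill within colors to obtain a balanced plan $X'$ with $\|X-X'\|_1=2w$.

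The part not involving $\theta$ is now $1/4$. The remaining terms change by at most $4w(\theta+\theta^2)\le w/64$. So $X'$ is at least as good as $X$.

**The optimal value.** Consider a balanced plan that preserves colors. For a vertex $i$ of color $a$, draw a pair of types from the plan conditioned on color $a$. Let $z_i\in[-1,1]$ be the mean of the product of their signs at $i$.

Each sign separately is uniform, so the terms linear in $\theta$ vanish. The objective equals
$$\frac14-\frac{2\theta^2}{k^2}\sum_{ij\in E}z_iz_j.$$
This is multilinear in $z$, so its maximum over the cube is attained at a sign vector and equals $f^*$. Every sign vector $z$ is realized by the permutation that sends $(a,g)$ to $(a,(g_iz_i)_i)$. $\square$

## Appendix C: The proof of Lemma 3

We separate vertices by random fluctuations in their degrees, as in Babai et al. (1980) and Bukh and Sudakov (2007). The anchors supply several independent degrees. Implied constants depend on $\eta$.

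Put $\lambda=\eta/24$ and $\mu=\eta\lambda/4$. Start with no anchors. While some vertex has at least $\mu K$ neighbors and at least $\mu K$ non-neighbors in one cell, make it an anchor. Each step lowers the sum of the squared cell sizes by at least $2\mu^2K^2$. So the process stops with at most $t_0=\lceil1/(2\mu^2)\rceil$ anchors.

Call a cell *heavy* if it has at least $\lambda K$ vertices. For now, put each vertex in $R$ independently with probability $r/K$. Fix vertices $v,w$ whose neighborhoods differ on a set $D$ with $|D|\ge\eta K$, and condition on $v,w\in R$.

*Case 1.* In some heavy cell, one of $v,w$ has fewer than $\mu K$ neighbors and the other has fewer than $\mu K$ non-neighbors. Their label entries for this cell then differ in mean by at least $\lambda r/2-2$. By Bernstein's inequality, they are equal with probability $e^{-\Omega(r)}$.

*Case 2.* Otherwise, each heavy cell contains fewer than $2\mu K$ points of $D$. The heavy cells together contain at most $2\mu K/\lambda=\eta K/2$ of these points. The cells containing fewer than $\eta2^{-t_0-2}K$ points of $D$ account for at most $\eta K/4$ more. Hence at least $\eta/(4\lambda)=6$ cells each contain $\Omega(K)$ points of $D$.

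In each of these cells, the difference of the two label entries is a constant plus a difference of independent binomials. Since $r/K\le1/2$, one of the binomials has variance $\Omega(r)$. So the difference vanishes with probability $O(r^{-1/2})$. Distinct cells are independent, so the labels agree with probability $O(r^{-3})$.

Each pair $v,w$ lies in $R$ with probability $(r/K)^2$. Summing over pairs gives failure probability $O(1/r)$. Finally, condition on $|R|=r$, an event of probability $\Omega(r^{-1/2})$. $\square$

## Appendix D: The proof of Lemma 2

Write $KX$ as a convex combination of $K$-matchings, which can be done in polynomial time by linear programming. Draw $2^p$ independent matchings from it, where $K\le2^p<2K$. The average $X_0$ of their plans satisfies $|\mathbb Ef(X_0)-f(X)|\le2/K$.

We merge two $K$-matchings $P,P'$ as follows. Their union, with multiplicity, consists of alternating paths and cycles. Delete $O(\sqrt K)$ pairs so that each component has at most $\lceil\sqrt K\rceil$ pairs. In each component, keep either the pairs of $P$ or those of $P'$, using an independent fair coin.

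The result is a matching. The two choices in a component differ in size by at most one, so its size has mean $K-O(\sqrt K)$ and variance $O(K)$. Add or remove pairs to obtain a $K$-matching $P''$. Then
$$P''=\tfrac12(P+P')+\sum_i\xi_iD_i+E',$$
where the $\xi_i$ are independent uniform signs and the $D_i$ are determined by $P,P'$. Moreover,
$$\|D_i\|_1=O(\sqrt K),\qquad\sum_i\|D_i\|_1\le K,\q\qquad\mathbb E\|E'\|_1=O(\sqrt K).$$

In one round, pair up the current matchings and merge each pair. Consider the mean of $f$ at the average plan. Terms linear in the signs, and products of distinct signs, have mean zero. Since $|f(U,U')|\le\|U\|_1\|U'\|_1$, the squared terms and the terms involving $E'$ change the mean by $O(K^{-1/2})$.

After $p$ rounds a single matching $\psi$ remains, and for large $K$,
$$\mathbb Ef(\bar\psi)\ge f(X)-O(K^{-1/2}\log K)\ge f(X)-\eta.$$
Since $|f(\bar\psi)|\le1$, we have $f(\bar\psi)\ge f(X)-2\eta$ with probability at least $\eta/3$. Repeat $\lceil3\eta^{-1}\log n\rceil$ times and keep the best result. $\square$
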